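# A Lower Bound for the Gap Formation Probability of the α-Ensemble, and the Error of the Coulomb Fluid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ eigenvalues on the half line in the potential $x^\alpha/\alpha$, $0<\alpha<1$. For $\beta\le2$ we prove that the electrostatic Coulomb fluid formula is a lower bound for the probability that $(0,a)$ is empty, for every $N$ and $a$. For every $\beta>0$ the logarithms of the two quantities differ by at most $C(\alpha,\beta)a^\alpha$. For $1/2\le\alpha<1$ we compute the first correction at the hard edge. It shows that the order $a^\alpha$ is attained and that the lower bound fails for each $\beta>2$. For these $\alpha$, the distance from the law of the smallest eigenvalue to the nearest exponential law has exact order $N^{1-2\alpha}$, or $1/\ln N$ when $\alpha=1/2$.

## I Introduction

The probability that an interval holds no eigenvalue is one of the basic statistics of a random matrix. Dyson [1] estimated it by replacing the eigenvalues with a charged fluid and computing the work needed to empty the interval. Chen and Manning [2] carried the method to the hard edge of the Laguerre ensemble. Chen and Eriksen [3] applied it to the α-ensemble, whose potential is $u(x)=x^\alpha/\alpha$ on $(0,\infty)$.

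Measure the eigenvalues from the right end of the gap. The probability that $(0,a)$ is empty is then

$$E(a)=\frac{Z(a)}{Z(0)},\qquad Z(a)=\int_{(0,\infty)^N}\prod_{i<j}|x_i-x_j|^\beta\prod_i e^{-u(x_i+a)}\,dx .\tag{1}$$

The fluid approximation to it is $e^{-\Delta F(a)}$, where $\Delta F(a)=F(a)-F(0)$ and

$$F(a)=\min_\sigma\Big\{\int u(x+a)\,d\sigma(x)-\frac\beta2\iint\ln|x-y|\,d\sigma(x)\,d\sigma(y)\Big\}.\tag{2}$$

The minimum is over positive measures of mass $N$ on $[0,\infty)$. For $\beta=2$ this is the free energy used in [3]. For other $\beta$ it is the electrostatic part of Dyson's free energy, without the entropy term. Our subject is the error

$$R(a)=\ln E(a)+\Delta F(a).\tag{3}$$

Chen and Eriksen predicted a transition at $\alpha=1/2$, below which the moment problem is indeterminate. They found $-\ln E$ to be proportional to $a^{2\alpha}$ for $\alpha<1/2$, and to $a\ln^2N$ at the critical point.

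The closest rigorous work concerns $\beta=2$. Kriecherbauer and McLaughlin [4] found the asymptotics of the polynomials for the corresponding even weights, with a local error $O(1/\ln N)$ at the critical exponent. Claeys, Krasovsky and Minakov [5] obtained the asymptotics of $Z(a)$ when $N$ and the number of displaced eigenvalues are both large, and deduced the large gap expansion for the even weights.

For general $\beta$, the hard edge limit was constructed by Ramírez and Rider [6]. Rider and Waters [7] proved it universal for $\beta\ge1$ and a class of polynomial potentials. Its large gaps are studied in [8]. In Laguerre ensembles with integer exponent, a suitable change of scale improves the rate of convergence to $O(N^{-2})$ [9]. We are not aware of earlier results that fix the sign of $R$, bound it for all $N$, $a$ and $\beta$, or give the first hard edge correction for the α-ensemble.

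The plan is as follows. Section **II** computes the fluid density. In section **III** we prove, for $0<\alpha<1$ and all $N$ and $a$, that

$$R(a)>0\quad(\beta\le2),\qquad |R(a)|\le C(\alpha,\beta)\,u(a)\quad(\beta>0).$$

Section **IV** shows, for $1/2\le\alpha<1$, that neither the range $\beta\le2$ nor the order $u(a)$ can be improved, and finds the best possible rate of convergence at the hard edge. Section **V** collects the consequences. Three lemmas are proved in the appendices.

## II The fluid density at the hard edge

Call $u$ a *Stieltjes potential* if it is continuous on $[0,\infty)$, $u(0)=0$, and

$$u'(x)=\int_{(0,\infty)}\frac{d\mu(t)}{x+t}\qquad(x>0)$$

for a positive measure $\mu$ of infinite total mass. The α-ensemble with $0<\alpha<1$ has $d\mu=\pi^{-1}\sin(\pi\alpha)\,t^{\alpha-1}dt$. The $q$-Laguerre potential discussed in [3] is another example.

Fix $a>0$ and put $V(x)=u(x+a)$. Then $V'(x)=\int(x+t)^{-1}dm(t)$, where $m$ is $\mu$ translated by $a$. Set $\omega(t)=\sqrt{t/(t+b)}$, with $b$ the unique solution of $\int(1-\omega)\,dm=\beta N$. We claim that the minimizer in (2) has density

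$$\sigma(x)=\frac{h(x)}{\pi\beta}\sqrt{\frac{b-x}{x}}\quad(0<x<b),\qquad h(x)=\int\frac{\omega(t)\,dm(t)}{x+t}.\tag{4}$$

For $t,x>0$ one has

$$\frac1\pi\int_0^b\sqrt{\frac{b-y}{y}}\frac{dy}{y+t}=\frac1{\omega(t)}-1,\qquad \frac1\pi\,{\rm P}\!\!\int_0^b\sqrt{\frac{b-y}{y}}\frac{dy}{x-y}=1-\sqrt{(1-b/x)_+}.\tag{5}$$

The first formula shows that $\sigma$ has mass $N$. The two together give, by partial fractions,

$$\beta\,{\rm P}\!\!\int\frac{d\sigma(y)}{x-y}=V'(x)-h(x)\sqrt{(1-b/x)_+}.\tag{6}$$

So the total potential is constant on $[0,b]$ and larger beyond $b$. This characterizes the minimizer [10].

Put $\rho_*(a)=\int V'd\sigma$. Use $\sigma$ as a trial measure at $a'$. Since $u$ is concave, $F(a')-F(a)\le(a'-a)\rho_*(a)$, so $F$ is concave with supergradient $\rho_*$. Also $0\le\Delta F(a)\le Nu(a)$, so $F$ is continuous at $0$. Hence

$$\Delta F(a)=\int_0^a\rho_*(a')\,da'.\tag{7}$$

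For a smooth function $\xi$ on $[0,\infty)$ with bounded derivative, write

$$Q_\xi[\sigma]=\iint\frac{\xi(x)-\xi(y)}{x-y}\,d\sigma(x)\,d\sigma(y).$$

Then

$$\int V'\xi\,d\sigma-\frac\beta2Q_\xi[\sigma]=\xi(0)\rho_*.\tag{8}$$

For constant $\xi$ this is the definition of $\rho_*$. For $\xi(0)=0$ it says that the energy is stationary under $x\mapsto x+\epsilon\xi(x)$.

We shall use throughout

$$f_t(x)=\frac t{x+t},\qquad \eta_t(x)=\frac{tx}{x+t},\qquad {\cal N}(t)=\int f_t\,d\sigma .$$

Thus ${\cal N}(t)$ is a smoothed count of the charge within distance $t$ of the wall. The difference quotient of $\eta_t$ is $f_t(x)f_t(y)$, so (8) gives

$$\frac{\beta\,{\cal N}(t)^2}{2t}=\rho_*-\int V'f_t\,d\sigma .\tag{9}$$

As $t\to0$ we have ${\cal N}(t)\sim h(0)\sqrt{bt}/\beta$, and therefore

$$\rho_*(a)=\frac{b\,h(0)^2}{2\beta}.\tag{10}$$

For the α-ensemble put $\delta=a/b$. Then $\beta N=b^\alpha A(\delta)$ and $h(0)=b^{\alpha-1}B(\delta)$, where

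$$A(\delta)=\frac{\sin\pi\alpha}\pi\int_0^\infty\Big(1-\sqrt{\tfrac{y+\delta}{y+\delta+1}}\Big)y^{\alpha-1}dy,\qquad B(\delta)=\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{y^{\alpha-1}dy}{\sqrt{(y+\delta)(y+\delta+1)}}.$$

The function $A$ is continuous and decreasing. Hence $b\ge b_N$, and $b\sim b_N$ uniformly for $a\le1$, where

$$b_N=\Big(\frac{\beta N}{A(0)}\Big)^{1/\alpha},\qquad A(0)=\frac{\Gamma(\alpha+1/2)}{\sqrt\pi\,\Gamma(\alpha+1)}.$$

There are three cases.

*For $\alpha<1/2$*, the quantity $\sqrt b\,h(0)$ increases with $N$ to $\int t^{-1/2}dm$. Thus

$$\Delta F(a)\uparrow\frac{\Gamma(1/2-\alpha)^2}{4\pi\alpha\beta\,\Gamma(1-\alpha)^2}\,a^{2\alpha}\qquad(N\to\infty).\tag{11}$$

*For $\alpha=1/2$*, $B$ is a complete elliptic integral. With $k^2=b/(a+b)$, and uniformly for $0<a\le1$,

$$\rho_*(a)=\frac{2}{\pi^2\beta}k^2{\bf K}(k)^2=\frac2{\pi^2\beta}\Big[\ln\frac{2\pi\beta N}{\sqrt a}+o(1)\Big]^2.\tag{12}$$

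In this case we set $c_N=2\ln^2N/(\pi^2\beta)$.

*For $1/2<\alpha<1$*, we have $A'=O(1)$, $B'=O(\delta^{\alpha-3/2})$ and $B(0)=2\alpha A(0)/(2\alpha-1)$. So, for $0<a\le1$,

$$\rho_*(a)=c_N\big[1+O\big((a/b_N)^{\alpha-1/2}\big)\big],\qquad c_N=\frac{2\alpha^2\beta N^2}{(2\alpha-1)^2b_N}.\tag{13}$$

In the last two cases put $\varepsilon_N=c_N^{-\alpha}$. This is a constant times $1/\ln N$ for $\alpha=1/2$, and a constant times $N^{1-2\alpha}$ for $\alpha>1/2$. Let $\tilde c_N=\rho_*(1/c_N)$, so that $\tilde c_N\sim c_N$. Integrating (12) or (13) gives

$$\Delta F(s/c_N)=s\,\tilde c_N/c_N+O\big(\varepsilon_N(1+s^2)\big),\qquad 0<s\le c_N.\tag{14}$$

## III Screening identities and the lower bound

We now compare the gas with the fluid. Loop equations, and the inversion of the operator $\Xi$ below, are standard tools [11, 12]. The test function $x/(x+t)$ is also used at the hard edge in [8]. The additional point here is that, for our potentials, the inversion produces a measure of one sign.

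Let $\langle\cdot\rangle$ denote the average in the gas whose partition function is $Z(a)$. Put $L=\sum_i\delta_{x_i}$ and $\nu=L-\sigma$, so that $\nu$ has total mass zero. Let

$$\rho(a)=-(\ln E)'(a)=\Big\langle\int V'dL\Big\rangle .$$

By (7), $R(a)=\int_0^a(\rho_*-\rho)$. The analogue of (8) for the gas is

$$\Big\langle\int V'\xi\,dL-\frac\beta2Q_\xi[L]-\Big(1-\frac\beta2\Big)\int\xi'dL\Big\rangle=\xi(0)\rho .\tag{15}$$

For constant $\xi$ this is again a definition. For $\xi(0)=0$ it follows by integrating $\sum_i\partial_i(\xi(x_i)P)$, where $P$ is the integrand in (1).

Subtracting (8) from (15),

$$\Big\langle\int\Xi\xi\,d\nu\Big\rangle-{\cal E}[\xi]=\xi(0)(\rho-\rho_*),\tag{16}$$

where

$$\Xi\xi(x)=V'(x)\xi(x)-\beta\int\frac{\xi(x)-\xi(y)}{x-y}\,d\sigma(y),\qquad {\cal E}[\xi]=\Big\langle\frac\beta2Q_\xi[\nu]+\Big(1-\frac\beta2\Big)\int\xi'dL\Big\rangle .$$

Define

$$X(t)=\sum_if_t(x_i),\qquad Y(t)=\sum_if_t(x_i)^2,\qquad \Phi=\langle X\rangle,\qquad \psi=\Phi-{\cal N}.$$

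Then

$$W(t):={\cal E}[\eta_t]=\frac\beta2\big\langle(X(t)-{\cal N}(t))^2\big\rangle+\Big(1-\frac\beta2\Big)\langle Y(t)\rangle .\tag{17}$$

Take $v=h(0)/h$. We use the following form of Loewner's theory [13, Theorem 7.3]: a nonzero function is a Stieltjes function, $c_0+c_1/x+\int(x+t)^{-1}d\tau(t)$, exactly when its reciprocal is a complete Bernstein function, $c_2+c_3x+\int x(x+t)^{-1}d\lambda(t)$. Here all constants and measures are nonnegative, and the measures live on $(0,\infty)$.

Since $xh(x)\to\infty$, the function $v$ has no linear term. Thus

$$v(x)=1+\int\frac{x}{x+t}\,d\lambda(t),\qquad\lambda\ge0,\qquad 0<\int\frac{d\lambda(t)}t=v'(0)<\infty .\tag{18}$$

On $(0,b)$, equation (6) gives $\Xi\xi(x)=\beta\,{\rm P}\!\int\xi(y)(x-y)^{-1}d\sigma(y)$. The factor $v$ cancels $h$ in (4), so (5) yields

$$\Xi v=h(0),\qquad \Xi(vf_r)=\frac{h(0)}{\omega(r)}f_r\qquad(r>0).\tag{19}$$

Both sides of each identity are real analytic, so (19) holds on all of $(0,\infty)$. Putting $\xi=v$ in (16), we obtain the first screening identity:

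$$\rho_*-\rho=\int W(t)\,\frac{d\lambda(t)}t .\tag{20}$$

**Theorem 1.** *Let $0<\beta\le2$, $N\ge1$ and $a>0$. For every Stieltjes potential, and in particular for the α-ensemble with $0<\alpha<1$,*

$$E(a)>e^{-\Delta F(a)},$$

*and the ratio of the two sides increases with $a$. For $\alpha=1$ there is equality. For $1<\alpha\le2$ the inequality is reversed.*

*Proof.* For $\beta\le2$, formula (17) shows that $W>0$. The first assertion therefore follows from (20). For $\alpha=1$ both sides equal $e^{-Na}$.

For $1<\alpha<2$ write

$$V'(x)=\int_a^\infty\Big(\frac1{t-a}-\frac1{x+t}\Big)dn(t),\qquad dn=\frac{|\sin\pi\alpha|}{\pi}(t-a)^{\alpha-1}dt .$$

By (5), the formula for $\sigma$ in (4) satisfies (6) if we take

$$h(x)=\int_a^\infty\Big(\frac1{t-a}-\frac{\omega(t)}{x+t}\Big)dn(t).$$

For $\alpha=2$ take $h(x)=x+a+b/2$. In both cases $b$ is fixed by the mass, and it stays bounded in $a$ because $h(x)\ge x^{\alpha-1}$. The trial inequality

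$$F(a')-F(a)\le\int[u(x+a')-u(x+a)]\,d\sigma$$

then shows that $F$ is locally Lipschitz with $F'=\rho_*$ almost everywhere. So (7) holds.

Now $h$ is a complete Bernstein function, and $v$ is a Stieltjes function. Hence $v$ has the representation in (18) with a nonzero measure $\lambda\le0$. Equations (19) and (20) are unchanged, and they give $R<0$. ∎

To bound $R$ from both sides, write

$$W=\frac\beta2\psi^2+e,\qquad e=\frac\beta2{\rm Var}\,X+\Big(1-\frac\beta2\Big)\langle Y\rangle .$$

We treat two situations, and attach a constant $\kappa$ to each.

* The α-ensemble with $0<\alpha<1$ and any $\beta>0$. Put $\kappa=1$ if $\alpha\ge1/2$, and $\kappa=1/(4\alpha(1-\alpha))$ if $\alpha<1/2$.
* Any Stieltjes potential with $\beta=2$. Put $\kappa=1$.

**Lemma 1.** *In either situation, $|e(t)-e(r)|\le\Lambda|\Phi(t)-\Phi(r)|$ for all $r,t>0$, where $\Lambda=\beta\kappa+|2-\beta|$.*

The proof is in Appendix A.

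**Theorem 2.** *In either situation, for all $N\ge1$ and $a>0$,*

$$\sup_t|\psi(t)|\le C,\qquad |\ln E(a)+\Delta F(a)|\le C\,u(a),\qquad C=3\kappa+3\Big|1-\frac2\beta\Big| .$$

*Proof.* We first derive a closed equation for $\psi$. Let $\lambda_0=\delta_0+\lambda$, and put $f_0=\eta_0=0$. By (18),

$$\frac{v(x)}{x+r}=\int\frac{f_t(x)-f_r(x)}{t-r}\,d\lambda_0(t),\qquad v\,(1-f_r)=\int\frac{\eta_t-\eta_r}{t-r}\,d\lambda_0(t).$$

Quotients at $t=r$ are read as derivatives. Integrate the first formula against $\beta\sigma$ and use (5):

$$\frac{h(0)}{\omega(r)}=h(0)+\beta\int\frac{{\cal N}(t)-{\cal N}(r)}{t-r}\,d\lambda_0(t).$$

Next put $\xi=v(1-f_r)$ in (16). This function vanishes at $0$, so (19) gives

$$\frac{h(0)}{\omega(r)}\psi(r)+\int\frac{W(t)-W(r)}{t-r}\,d\lambda_0(t)=0 .$$

The interchange of integrals is allowed because $(\eta_t-\eta_r)/(t-r)$ has $x$-derivative bounded by $2/t$. Combining the last two displays gives the second screening identity,

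$$h(0)\psi(r)+\int\frac{D(t)}{t-r}\,d\lambda_0(t)=0,\tag{21}$$

where

$$D(t)=W(t)-W(r)+\beta\psi(r)\big[{\cal N}(t)-{\cal N}(r)\big].\tag{22}$$

Since $\Phi={\cal N}+\psi$, we also have

$$D(t)=\frac\beta2\big[\psi(t)-\psi(r)\big]^2+\beta\psi(r)\big[\Phi(t)-\Phi(r)\big]+e(t)-e(r).\tag{23}$$

We now apply a maximum principle. The functions ${\cal N},\Phi,\psi,W$ extend continuously to $[0,\infty]$. The first two are increasing, and $\psi(0)=\psi(\infty)=0$.

Suppose that $|\psi(r_0)|>3\Lambda/\beta=C$ for some $r_0$. Choose $r\in[0,\infty]$ to maximize

$$W(t)-\Lambda|{\cal N}(t)-{\cal N}(r_0)| .$$

By the triangle inequality,

$$W(t)-W(r)\le\Lambda|{\cal N}(t)-{\cal N}(r)|\qquad\text{for all }t.\tag{24}$$

Comparing $r$ with $r_0$, and using Lemma 1,

$$0\le W(r)-W(r_0)-\Lambda|{\cal N}(r)-{\cal N}(r_0)|\le\frac\beta2\big[\psi(r)^2-\psi(r_0)^2\big]+\Lambda\big(|\psi(r)|+|\psi(r_0)|\big).$$

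Divide by $|\psi(r)|+|\psi(r_0)|$. This gives $|\psi(r)|\ge|\psi(r_0)|-2\Lambda/\beta>\Lambda/\beta$. In particular $0<r<\infty$, so (21) applies at $r$. There are two cases for $t\ne r$.

* If $t-r$ and $\psi(r)$ have opposite signs, then (22) and (24) give $D(t)\le(\Lambda-\beta|\psi(r)|)\,|{\cal N}(t)-{\cal N}(r)|\le0$.
* If they have the same sign, then (23) and Lemma 1 give $D(t)\ge(\beta|\psi(r)|-\Lambda)\,|\Phi(t)-\Phi(r)|\ge0$.

Thus $\psi(r)D(t)/(t-r)\ge0$ for all $t\neq r$, and by continuity at $t=r$. Multiplying (21) by $\psi(r)$ gives $h(0)\psi(r)^2\le0$, a contradiction. Hence $|\psi|\le C$.

Finally, $V'=\int f_t\,t^{-1}dm(t)$, so

$$\rho-\rho_*=\int\psi(t)\,\frac{dm(t)}t .\tag{25}$$

Since $\int t^{-1}dm=u'(a)$, we get $|\rho-\rho_*|\le Cu'(a)$. Integration in $a$ completes the proof. ∎

## IV The first correction for $1/2\le\alpha<1$

By Theorem 2 and (14), $E(s/c_N)\to e^{-s}$ locally uniformly, for every $\beta>0$. We now find the next term.

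Consider the Laguerre gas with $N$ particles and weight $e^{-x/N}$ on $(0,\infty)$. By [6, Theorem 1], for each $k$ its $k$ smallest points converge jointly in law as $N\to\infty$. Call the limiting points $\zeta_1<\zeta_2<\cdots$. With this normalization $\zeta_1$ is exponential with mean one. Define

$$\Phi_\infty(t)=\Big\langle\sum_i\frac t{\zeta_i+t}\Big\rangle,\qquad\psi_\beta(t)=\Phi_\infty(t)-\sqrt{2t/\beta}.$$

For $\beta=2$ the points have the Bessel density $J_0(2\sqrt x)^2+J_1(2\sqrt x)^2$ [14], so that

$$\psi_2(t)=2t\,\big(I_0K_0+I_1K_1\big)(2\sqrt t)-\sqrt t .\tag{26}$$

The next two lemmas are proved in Appendices B and C.

**Lemma 2.** *Fix $\beta>0$. Suppose that a sequence of $N$-particle gases on $(0,\infty)$, with potentials $V_N$, satisfies the following conditions for some constant $C_0$:*

*(i) $V_N'\ge0$ and $\sup V_N'\to0$;*

*(ii) ${\rm Var}\,X(t)\le\Phi(t)\le C_0(1+\sqrt t)$ for all $t$ and all large $N$;*

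*(iii) $\limsup_N|\Phi(t)-\sqrt{2t/\beta}|\le C_0$ for every $t$.*

*Then $\Phi(t)\to\Phi_\infty(t)$ for every $t$.*

**Lemma 3.** *The function $\psi_\beta$ is bounded and tends to $(\beta-2)/(4\beta)$ as $t\to\infty$. For $\beta\le2$ it is nonpositive and not identically zero.*

**Theorem 3.** *Let $1/2\le\alpha<1$, $\beta>0$ and $s>0$. As $N\to\infty$,*

$$\ln E(s/c_N)=-\Delta F(s/c_N)+\varepsilon_N\Theta(s)+o(\varepsilon_N),$$

*where*

$$\Theta(s)=-\frac{\sin\pi\alpha}{\pi\alpha}\int_0^\infty\psi_\beta(t)\,\big[t^\alpha-(t-s)_+^\alpha\big]\frac{dt}t .\tag{27}$$

*For $\beta\le2$ the function $\Theta$ is positive. For every $\beta$,*

$$\lim_{s\to\infty}\frac{\Theta(s)}{u(s)}=\frac{2-\beta}{4\beta}.\tag{28}$$

*Proof.* Write $\psi_a$ for the function $\psi$ of the gas with gap $(0,a)$. After a change of scale, (25) gives

$$\frac{R(s/c_N)}{\varepsilon_N}=-\frac{\sin\pi\alpha}\pi\int_0^sds'\int_{s'}^\infty\psi_{s'/c_N}(t/c_N)\,(t-s')^{\alpha-1}\frac{dt}t .\tag{29}$$

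Fix $s'>0$, take $a=s'/c_N$, and multiply all the points by $c_N$. We check the conditions of Lemma 2 for the rescaled gas.

Its field lies between $0$ and $a^{\alpha-1}/c_N=(s')^{\alpha-1}\varepsilon_N$, which gives (i). By (12) or (13), $\rho_*(a)/c_N\to1$. Equation (9) gives

$$\frac{\rho_*}{c_N}-(s')^{\alpha-1}\varepsilon_N\,{\cal N}(t/c_N)\le\frac{\beta\,{\cal N}(t/c_N)^2}{2t}\le\frac{\rho_*}{c_N}.$$

So ${\cal N}(t/c_N)$ is $O(\sqrt t)$ uniformly, and tends to $\sqrt{2t/\beta}$. Together with $|\psi|\le C$, this gives (iii) and the bound on $\Phi$ in (ii). The variance bound in (ii) is (A.2).

Lemma 2 now shows that $\psi_{s'/c_N}(t/c_N)\to\psi_\beta(t)$. The measure against which $\psi$ is integrated in (29) has finite mass $u(s)$, and $|\psi|\le C$. Dominated convergence, followed by integration over $s'$, gives (27).

Positivity follows from Lemma 3. So does (28), after the substitution $t=sy$ and another use of dominated convergence. ∎

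Since $u(s/c_N)=\varepsilon_Nu(s)$, Theorem 3 says that $R(a)/u(a)\to\Theta(s)/u(s)$ along $a=s/c_N$. This has two consequences for $1/2\le\alpha<1$.

1. The order $u(a)$ in Theorem 2 is attained for every $\beta>0$, and no constant smaller than $|2-\beta|/(4\beta)$ is possible there.
2. For every $\beta>2$, one has $E(a)<e^{-\Delta F(a)}$ at $a=s/c_N$, once $s$ and then $N$ are large. So the range $\beta\le2$ in Theorem 1 is exact.

At the critical point, (12) and Theorem 3 give

$$-\ln E\Big(\frac{\pi^2\beta s}{2\ln^2N}\Big)=s+\frac{2s\ln\ln N+s+s\ln(8\beta/s)-\pi\sqrt{\beta/2}\;\Theta(s)+o(1)}{\ln N}.\tag{30}$$

For $\beta=2$ the first term is the prediction $a\ln^2N/\pi^2$ of [3]. The $\ln\ln N$ term can be absorbed by changing the scale. The next theorem shows that no change of scale removes the rest.

**Theorem 4.** *Let $1/2\le\alpha<1$ and $\beta>0$. There are positive constants $C_1,C_2$, depending only on $\alpha$ and $\beta$, such that for all large $N$*

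$$C_1\varepsilon_N\le\inf_{c>0}\ \sup_{a>0}\big|E(a)-e^{-ca}\big|\le C_2\varepsilon_N .$$

*Proof.* Put $G(s)=\ln E(s/c_N)$. By Theorem 2 and (14),

$$G(s)=-s\,\tilde c_N/c_N+O\big(\varepsilon_N(1+s^2)\big),\qquad 0<s\le c_N.$$

For the upper bound take $c=\tilde c_N$. For $s\le\varepsilon_N^{-1/2}$ the difference is $O(\varepsilon_N(1+s^2)e^{-s/2})$. For larger $s$ both functions are $o(\varepsilon_N)$, by monotonicity.

For the lower bound, differentiate (1) twice. With $x_1$ the smallest point,

$$(\ln Z)''(a)={\rm Var}\sum_iV'(x_i)-\Big\langle\sum_iV''(x_i)\Big\rangle\ge(1-\alpha)\big\langle(x_1+a)^{\alpha-2}\big\rangle .$$

Let $a=s/c_N$ with $1\le s\le3$. The event $x_1\le1/c_N$ has probability $1-e^{G(s+1)-G(s)}$, which is at least $1/2$ for large $N$. Hence $G''\ge(1-\alpha)\varepsilon_N/16$ on $[1,3]$, and

$$G(1)-2G(2)+G(3)\ge(1-\alpha)\varepsilon_N/16 .$$

This second difference vanishes for a linear function. So, for any $c$, one of the points $s=1,2,3$ satisfies $|G(s)+cs/c_N|\ge(1-\alpha)\varepsilon_N/64$. At these points $E\ge e^{-4}$ for large $N$, and the lower bound follows. ∎

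## V Conclusion

For $0<\alpha<1$, the Coulomb fluid misjudges the cost of a gap at the hard edge by no more than the work done against the external potential in moving a bounded number of charges across it. For $\beta\le2$ it always overestimates the cost. In the critical unitary ensemble of [3], for every $N$ and $a$,

$$e^{-\Delta F(a)}<E(a)\le e^{-\Delta F(a)+6\sqrt a}.$$

For $\alpha<1/2$, Theorem 2 and (11) prove the predicted law $a^{2\alpha}$ for all $\beta>0$, with its coefficient and with an error $O(a^\alpha)$ after $N\to\infty$. We do not claim that this error is optimal in that range. For $\beta=2$ the large gap results of [5] are finer there.

For $1/2\le\alpha<1$ the order of the error and the restriction $\beta\le2$ are both sharp. The hard edge limit law is the same throughout this range, but it cannot be approached faster than $N^{1-2\alpha}$, or $1/\ln N$ at the critical point, whatever linear scale is used.

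## Appendix A The variance estimate

Let $u=x^\alpha/\alpha$ and $p=\max(2,1/\alpha)$. In the variables $y_i=x_i^{1/p}$, the ordered gas has density proportional to $e^{-H}$ on the convex set $0<y_1<\dots<y_N$, where

$$H=\sum_i\big[u(a+y_i^p)-(p-1)\ln y_i\big]-\beta\sum_{i<j}\ln(y_j^p-y_i^p).$$

The function $u(a+y^p)$ is convex, being a positive multiple of the $\ell^p$ norm of $(a^{1/p},y)$ raised to the power $p\alpha\ge1$. The function $(y_j^p-y_i^p)^{1/p}$ is concave, because the set $\{(z^p+y_i^p)^{1/p}\le y_j\}$ is convex. Its logarithm is therefore concave too. It follows that ${\rm Hess}\,H\ge{\rm diag}((p-1)/y_i^2)$.

The Brascamp–Lieb inequality [15] states that ${\rm Var}\,S\le\langle\nabla S\cdot({\rm Hess}\,H)^{-1}\nabla S\rangle$ for such a density. Since $p^2/(p-1)=4\kappa$, it gives

$${\rm Var}\sum_i\varphi(x_i)\le4\kappa\,\Big\langle\sum_ix_i^2\varphi'(x_i)^2\Big\rangle .\tag{A.1}$$

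The same proof applies to the Laguerre gas, with $p=2$ and $\kappa=1$.

Write $f=f_t$ and $g=f(1-f)\le1/4$. Then $t\partial_tf=-x\partial_xf=g$ and $|x\partial_xg|\le g$. When $\kappa=1$, (A.1) gives

$${\rm Var}\,X\le\Phi,\qquad{\rm Var}\,Y\le4\Phi .\tag{A.2}$$

For any $0<\alpha<1$, (A.1) and the Cauchy–Schwarz inequality give

$$\Big|{\rm Cov}\Big(\sum f(x_i),\sum g(x_i)\Big)\Big|\le\kappa\Big\langle\sum g(x_i)\Big\rangle .\tag{A.3}$$

For $\beta=2$ and any potential, this covariance equals

$$\frac12\iint[f(x)-f(y)][g(x)-g(y)]\,K_N(x,y)^2\,dx\,dy,$$

where $K_N$ is the projection kernel of the ensemble. Use $|f(x)-f(y)|\le1$, $|g(x)-g(y)|\le g(x)+g(y)$ and $\int K_N(x,y)^2dy=K_N(x,x)$. These give (A.3) with $\kappa=1$.

Finally, $t\Phi'(t)=\langle\sum g\rangle$ and

$$te'(t)=\beta\,{\rm Cov}\Big(\sum f,\sum g\Big)+(2-\beta)\Big\langle\sum fg\Big\rangle .$$

Hence $|e'|\le\Lambda\Phi'$, which proves Lemma 1.

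## Appendix B Comparison with the Laguerre gas

For the Laguerre gas $V'=1/N$, and (15) with $\xi=\eta_t$ reads

$$\frac\beta2\big(\Phi^2+{\rm Var}\,X\big)+\Big(1-\frac\beta2\Big)\langle Y\rangle=t\Big(1-\frac\Phi N\Big).\tag{B.1}$$

By (A.2) and $0\le Y\le X$, the left side is $\frac\beta2\Phi^2+O(\Phi)$. So the Laguerre gas satisfies (i)–(iii).

We show that any two sequences $x$ and $x'$ satisfying (i)–(iii) have the same limits for their ordered points. We condition on the distant particles, as is done in the bulk in [16], and then use a correlation inequality. Below, "with high probability" refers to the limit $N\to\infty$ followed by $k\to\infty$.

*Location of the distant points.* By (ii) and (iii), $X(k^2t)/k\to\sqrt{2t/\beta}$ in probability for each $t$. This quantity is the integral of $f_t$ against the measure $k^{-1}\sum_i\delta_{x_i/k^2}$. By the continuity theorem for Stieltjes transforms, that measure converges vaguely in probability to $\pi^{-1}\sqrt{2/(\beta x)}\,dx$. Therefore, for any fixed integer $M$,

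$$\max_{k<j\le Mk}\Big|\frac{x_j}{\gamma j^2}-1\Big|\to0\quad\text{in probability},\qquad\gamma=\frac{\pi^2\beta}8 .$$

The same holds for $x'$.

Take $x$ and $x'$ independent, fix $\theta>1$ and $M\ge5$, and put $z=x'/\theta^2$ and $T=\gamma M^2k^2/2$. With high probability,

$$z_j\le\frac{x_j}\theta\ \ (k<j\le Mk),\qquad x_{2k}\le5\gamma k^2,\qquad x_{Mk}\ge T,\qquad\sum_{j>Mk}\frac1{x_j}\le\frac{C_3}{Mk}.\tag{B.2}$$

The last bound holds with $C_3$ depending only on $\beta$, because the sum is at most $2X(T)/T$ when $x_{Mk}\ge T$.

*Ordering of the fields.* Condition on all $x_j,z_j$ with $j>k$, and suppose that (B.2) holds. The first $k$ points of $x$ form a gas on $(0,x_{k+1})$ in the field

$$V_N'(y)+\beta\sum_{j>k}\frac1{x_j-y},$$

and similarly for $z$. Let $0<y<z_{k+1}$. For $k<j\le Mk$,

$$\frac1{z_j-y}-\frac1{x_j-y}\ge\frac1{z_j}-\frac1{x_j}\ge\frac{\theta-1}{x_j}.$$

For $j>Mk$ we have $(x_j-y)^{-1}\le2/x_j$. So the field for $z$ exceeds the field for $x$ by at least

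$$\frac\beta k\Big(\frac{\theta-1}{5\gamma}-\frac{2C_3}M\Big)-\sup V_N'.$$

Choose $M$ so that the bracket is positive. For large $N$, the conditional weight for $z$ is then the conditional weight for $x$ times a bounded nonincreasing function, which vanishes beyond $z_{k+1}$.

*Ordering of the points.* The density of an ordered gas is a product of one-particle factors and factors $(y_j-y_i)_+^\beta$. Each of these satisfies $P(y\vee y')P(y\wedge y')\ge P(y)P(y')$, and so does their product. Under such a density, two nonincreasing functions have nonnegative covariance [17].

Hence, conditionally, $z_i$ is stochastically smaller than $x_i$ for $i\le k$. Removing the conditioning, and letting $k\to\infty$ after $N$, we get

$$\limsup_N\big[{\rm Prob}(x_i\le y)-{\rm Prob}(x_i'\le\theta^2y)\big]\le0 .$$

The same holds with $x$ and $x'$ exchanged. Take $x'$ to be the Laguerre gas and let $\theta\downarrow1$. It follows that $x_i$ converges in law to $\zeta_i$ for each $i$.

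*The tail of the sum.* Now let $T\ge1$ be arbitrary. At most $2X(T)$ points lie in $(0,T]$, and $f_t\le2tf_T/T$ on $(T,\infty)$. By (ii),

$$\Big\langle\sum_{i>k}f_t(x_i)\Big\rangle\le\frac{4\langle X(T)^2\rangle}k+\frac{2t\,\Phi(T)}T=O\Big(\frac Tk+\frac t{\sqrt T}\Big).$$

With $T=\sqrt k$ this tends to zero, uniformly in large $N$. So $\Phi(t)\to\Phi_\infty(t)$, which proves Lemma 2.

## Appendix C Evaluation of $\psi_\beta$ at infinity

The function $\psi_\beta$ is bounded, by condition (iii) for the Laguerre gas.

For that gas, repeat the integration by parts that led to (B.1), with the extra factor $X-\Phi$ in the integrand. The result is

$$\frac\beta2{\rm Cov}(X^2,X)+\Big(1-\frac\beta2\Big){\rm Cov}(Y,X)+\frac tN{\rm Var}\,X=\Big\langle\sum_if_t(x_i)^2\big(1-f_t(x_i)\big)\Big\rangle\le\Phi .$$

Since $X\ge0$,

$${\rm Cov}(X^2,X)=\big\langle(X-\Phi)^2(X+\Phi)\big\rangle\ge\Phi\,{\rm Var}\,X .$$

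By (A.2), $|{\rm Cov}(Y,X)|\le2\Phi$. Hence $\frac\beta2{\rm Var}\,X\le1+|2-\beta|$ for all $t$ and $N$.

Now $\langle Y\rangle=\Phi-t\Phi'$. The concave functions $\Phi$ converge to the smooth function $\Phi_\infty$, so their derivatives converge as well. The limit of (B.1) is therefore

$$0\le t-\frac\beta2\Phi_\infty^2-\Big(1-\frac\beta2\Big)\big(\Phi_\infty-t\Phi_\infty'\big)\le1+|2-\beta| .\tag{C.1}$$

Here $\Phi_\infty-t\Phi_\infty'=\langle\sum f_t(\zeta_i)^2\rangle>0$. So $\psi_\beta<0$ for $\beta<2$, and $\psi_2\le0$. By (26), $\psi_2(t)\sim-\sqrt t$ as $t\to0$, so $\psi_2$ does not vanish identically.

As $t\to\infty$ we have $\Phi_\infty\sim\sqrt{2t/\beta}$, and concavity gives $t\Phi_\infty'\sim\Phi_\infty/2$. By (C.1),

$$\frac\beta2\Big(\Phi_\infty+\sqrt{2t/\beta}\Big)\psi_\beta=-\Big(1-\frac\beta2\Big)\frac{\Phi_\infty}2+o(\Phi_\infty).$$

Hence $\psi_\beta(t)\to(\beta-2)/(4\beta)$, which proves Lemma 3.
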